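\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbf X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Jx}{\langle\nabla_x\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ad}{ad}

\title{A Space-Time Multigrid Algorithm Along Characteristics for Hypoelliptic and Advection-Dominated PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the heat equation, Chaudet-Dumas, Gander and Pogo\v{z}elskyt\.{e} proposed to coarsen Space-Time Multigrid by $4$ in time and $2$ in space, which respects the scaling of the equation. We show that this principle extends beyond uniformly parabolic problems when time steps and grid transfers follow the characteristics. For a Lagrange--Galerkin scheme with exact transport and integration, we prove that the V-cycle with $\nu\ge\nu_0$ block-Jacobi steps contracts by a factor $C\nu^{-1/2}$, with $C$ and $\nu_0$ independent of the grids and of the number of levels, in three situations. The first covers all H\"ormander operators with drift on a torus that have smooth, time-periodic coefficients and are conservative or strictly dissipative. The rate is also independent of the final time, and the mesh widths must be bounded by explicit powers of the time step $\tau$. The second is the kinetic Fokker--Planck equation with diffusivity $\eps$, on grids with $h_x^2\lesssim\eps\tau^3$ and $h_v^2\lesssim\eps\tau$, coarsened by $(4,8,2)$ in $(t,x,v)$. The third is advection-diffusion in an enclosed incompressible flow on a convex polytope, for arbitrary $h$ and $\tau$, provided the mesh moves with the flow between remeshings when $\eps\tau/h^2$ is small. In the last two cases the rate is uniform in $\eps\in(0,1]$ for a fixed final time. For advection-diffusion and the force-free kinetic equation, a lower bound shows that the coarse spaces have the optimal order of dimension.
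\end{abstract}

\section{Introduction}

Multilevel methods that work in parallel across time are very effective for diffusion, and much less so once transport dominates, see the survey \cite{GWZ}. One of the most successful is the Space-Time Multigrid algorithm (STMG) with block-Jacobi smoother of Gander and Neum\"uller \cite{GN}. Like the earlier method \cite{HV}, it is governed by the ratio $\sigma=\tau/h^2$ formed from the time step and the mesh width. Chaudet-Dumas, Gander and Pogo\v{z}elskyt\.{e} \cite{CGP} proposed to keep $\sigma$ fixed, by multiplying $\tau$ by $4$ and $h$ by $2$ from one level to the next. They supported this choice by a Local Fourier Analysis on two and three levels for the one-dimensional heat equation. Rigorous results for parabolic problems include the analysis of coarsening in space only \cite{Notay} and wavelet-in-time solvers of optimal complexity \cite{vVW}. Algebraic bounds for nonsymmetric V-cycles are given in \cite{NR}.

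For transport, it is natural to let the coarse levels follow the characteristics, as was done for Parareal in \cite{SSPS}. This alone is not enough. For pure advection, rediscretized semi-Lagrangian coarse operators are not robust \cite{DFKM}, and the fast solvers of \cite{DFK} correct them by a truncation error term. Algebraic multigrid performs well in experiments for space-time advection-diffusion \cite{SSR}. Between diffusion and transport lie the hypoelliptic equations, where diffusion acts in some variables only and reaches the others through commutators. Kinetic equations are the main example. Space-time discretizations \cite{DG} and multigrid codes \cite{CL} have been developed for them, but we know of no proof of grid-independent multigrid convergence. Nor do we know of a bound for a time-parallel V-cycle that is uniform in the P\'eclet number.

We obtain such results by reading the strategy of \cite{CGP} as a rule: \emph{coarsen according to the dilations of the equation}. We apply the rule to a Lagrange--Galerkin scheme with rediscretized coarse levels, and prove that the V-cycle converges uniformly for a fixed, sufficiently large number of smoothing steps. Theorem~\ref{thm:hor} does this for H\"ormander operators with drift and variable coefficients on a torus, with commutators of any length. Theorem~\ref{thm:kin} treats the kinetic Fokker--Planck equation, uniformly in the diffusivity. Both require the analogue of a lower bound on $\sigma$. Theorem~\ref{thm:ad} treats advection-diffusion for all P\'eclet and CFL numbers, with a moving mesh when $\sigma$ is small. Theorem~\ref{thm:lower} shows, for advection-diffusion and the force-free kinetic equation, that uniform contraction is lost with asymptotically smaller coarse spaces. Throughout, the flow, the integrals and the block solves are taken to be exact.

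Section~\ref{sec:model} introduces the equations and their discretization, and Section~\ref{sec:stmg} the algorithm. Section~\ref{sec:tech} develops the tools that replace Fourier analysis. The smoother and the V-cycle are analyzed in Section~\ref{sec:smoother}, and the coarsening strategies in Section~\ref{sec:strat}.

\section{Model problems}\label{sec:model}

Let $b(t,x)$ be a vector field whose flow preserves the domain $\Omega$, and let
\[
Y:=\partial_t+b\cdot\nabla+\tfrac12\dv b .
\]
The solution of $Yu=0$ with $u(s)=\varphi$ is written $U(t,s)\varphi$. The operator $U(t,s)$ is unitary on $L^2(\Omega)$, and it is composition with the flow if $\dv b=0$. Given a vector $\X$ of spatial differential operators of order at most one, we consider
\begin{equation}\label{eq:pde}
\cL u:=Yu+\X^*\X u=f\quad\text{in }(0,T)\times\Omega,\qquad u(0)=0 .
\end{equation}
A nonzero initial value would only change the right-hand side of the discrete system. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product in space-time, add an index $\Omega$ for those in space, and set $a(y,z):=(\X y,\X z)$. We study three cases.

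\paragraph{(P1) H\"ormander operators.}
Here $\Omega=\T^d$ and $\X=(X_1,\dots,X_m,\sqrt c)$, where the $X_j$ are spatial vector fields. All coefficients are smooth on $\R\times\T^d$ and $1$-periodic in $t$, for instance independent of $t$. The fields $X_0:=\partial_t+b\cdot\nabla$, $X_1,\dots,X_m$ and their iterated commutators span $\R^{1+d}$ at every point. Either $c>0$ everywhere (strictly dissipative case), or $c=\dv b=0$ (conservative case).

Any operator $X_0-\sum_jX_j^2+c$ with smooth periodic coefficients and this spanning property is brought to the first case by multiplying the unknown by $e^{-\lambda t}$, with $\lambda$ large. A conservative example is transport with angular diffusion, $\partial_t+\cos x_3\,\partial_1+\sin x_3\,\partial_2-\partial_3^2$.

\paragraph{(P2) Kinetic Fokker--Planck equation.}
For $0<\eps\le1$ and a force $F$ that is smooth on $\R\times\T^d$,
\[
\cL=\partial_t+v\cdot\nabla_x+F(t,x)\cdot\nabla_v-\eps\Delta_v,\qquad \X=\sqrt\eps\,\nabla_v .
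\]
Either $\Omega=\T^d\times\R^d$, in which case the grids are infinite in $v$, or $F=0$ and $\Omega=\T^d\times(-1,1)^d$ with homogeneous Dirichlet conditions.

\paragraph{(P3) Advection-diffusion.}
For $0<\eps\le1$, $\cL=\partial_t+b\cdot\nabla-\eps\Delta$ and $\X=\sqrt\eps\,\nabla$ on a bounded convex polytope $\Omega\subset\R^d$, with homogeneous Dirichlet conditions. The field $b\in C([0,T];C^2(\overline\Omega))$ is divergence free and tangent to the boundary.

\medskip
To discretize \eqref{eq:pde}, let $\tau=T/N_t$, $t_n=n\tau$ and $I_n=(t_{n-1},t_n]$. Let $V_n\subset H^1_0(\Omega)$ be finite element spaces, where $H^1_0=H^1$ if there is no boundary, and let $\Pi_n$ be the $L^2$ projection onto $V_n$. Unless we speak of a moving mesh, $V_n=V$ does not depend on $n$. The discrete space is
\[
W:=\{w:\ w(t)=U(t,t_n)w_n\text{ on }I_n,\ w_n\in V_n\},\qquad \|w\|^2=\tau\sum_n\|w_n\|_\Omega^2 .
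\]
The discontinuous Galerkin method in $W$ reads
\begin{equation}\label{eq:scheme}
(I+\tau A_n)u_n-\Pi_nU(t_n,t_{n-1})u_{n-1}=\Pi_n\int_{I_n}U(t_n,t)f(t)\,dt,\qquad u_0=0,
\end{equation}
where $\tau(A_n\varphi,\psi)_\Omega:=\int_{I_n}(\X U(t,t_n)\varphi,\X U(t,t_n)\psi)_\Omega\,dt$. This is the Lagrange--Galerkin method \cite{DR,Pir} in its variational form \cite{Joh}. For the heat equation it is Backward Euler. For (P2) with $F=0$ one finds $\tau(A_n\varphi,\varphi)_\Omega=\eps\int_0^\tau\|\nabla_v\varphi+s\nabla_x\varphi\|_\Omega^2\,ds$.

Dividing \eqref{eq:scheme} by $\tau$ and collecting all steps gives a system in $W$ with the operator
\begin{equation}\label{eq:split}
L=\tau^{-1}(D-B),\qquad D=D^*\ge I,\qquad \|B\|\le1 .
\end{equation}
Here $D$ is block diagonal with blocks $I+\tau A_n$, and $B$ is block subdiagonal.

\section{Space-Time Multigrid along characteristics}\label{sec:stmg}

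We use levels $\ell=0,\dots,J$, from fine to coarse, with $\tau_\ell=4^\ell\tau_0$ and $\tau_J=T$. Each level carries its own scheme \eqref{eq:scheme}, with finite element space $V^\ell$, space-time space $W_\ell$ and operator $L_\ell$. The spaces need not be nested. Let $Q_\ell$ be the orthogonal projection of $L^2((0,T)\times\Omega)$ onto $W_\ell$. Operators on $W_\ell$ are extended by zero on $W_\ell^\perp$. The solution operators of \eqref{eq:pde} and \eqref{eq:scheme} are denoted by $G$ and $G_\ell:=L_\ell^{-1}Q_\ell$.

\subsection{Smoothing}

Fix a damping parameter $\omega\in(0,1)$. Pre- and post-smoothing each consist of $\nu$ block-Jacobi steps, one of which is undamped:
\[
S_\ell:=\big((1-\omega)I+\omega D_\ell^{-1}B_\ell\big)^{\nu-1}D_\ell^{-1}B_\ell .
\]
On residuals, the smoother acts as $\tilde S_\ell:=L_\ell S_\ell G_\ell$.

\subsection{Transfer operators}

The prolongation is $Q_\ell$ and the restriction is $Q_{\ell+1}$. Thus a coarse value is carried along the characteristics to each of the four fine time points, and projected onto the fine mesh. Conversely, four fine residuals are carried to the coarse time point, averaged and projected onto the coarse mesh.

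\subsection{Coarse-grid solve}

The coarse problem is treated by one recursive call, and the single time step of level $J$ is solved exactly. The iteration operator of the V-cycle is $M:=M_0$, where $M_J=0$ and
\begin{equation}\label{eq:rec}
M_\ell=S_\ell\big[I-(I-M_{\ell+1})G_{\ell+1}L_\ell\big]S_\ell .
\end{equation}
With $N_t=4^J$ fine time steps, a cycle needs at most $\frac83\nu N_t$ block solves, and they can be carried out in $2\nu\log_4N_t+1$ parallel rounds. Time stepping needs $N_t$ block solves in $N_t$ rounds.

\section{Analysis techniques}\label{sec:tech}

In general, transport and diffusion do not commute, and the levels have no common eigenbasis. We therefore compare the levels with the continuous problem, in the spirit of Hackbusch's approximation property \cite{Hac}. We write $\lesssim$ for an inequality up to a constant that depends only on the quantities allowed in the statement being proved. The \emph{backward problem} is $-Yu+\X^*\X u=f$, $u(T)=0$.

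\begin{definition}\label{def:res}
Level $\ell$ \emph{resolves} the equation with constant $C_0$ if the following holds for all $f$ in a dense subspace of $L^2$, both for \eqref{eq:pde} and for the backward problem. The solution $u$ lies in $L^2(0,T;H^1_0)$, and there is $w\in W_\ell$ such that
\[
\tau_\ell\|Yu\|+\|u-w\|+\sqrt{\tau_\ell}\,\|\X(u-w)\|\le C_0\tau_\ell\|f\| .
\]
\end{definition}

\begin{definition}
Let $|L_0|:=(L_0^*L_0)^{1/2}$. For $e\in W_0$ and $0<\theta<1$ we set
\[
\|e\|_\theta:=\big\||L_0|^\theta e\big\|,\qquad \|e\|_E^2:=\sup_t\|e(t)\|_\Omega^2+\|\X e\|^2 .
\]
\end{definition}

The norm with $\theta=\frac12$ is the usual substitute for the energy norm in nonsymmetric multigrid theory \cite{BMMRS}. The norm $\|\cdot\|_E$ controls the $L^\infty(0,T;L^2)$ error measured in \cite{CGP}.

Consider functions $y,z\in L^2(0,T;H^1_0)$ such that $Yy$ and $Yz$ are in $L^2$ on each $I_n$. From now on $Y$ is applied step by step. Such functions have one-sided limits $y_n^\pm$ at $t_n$, and jumps $[y]_n=y_n^+-y_n^-$, where $y_0^-=y_{N_t}^+=0$. Since $U$ is unitary, integration by parts in time shows that
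\begin{align}
\cB(y,z)&:=(Yy,z)+\sum_{n=0}^{N_t-1}([y]_n,z_n^+)_\Omega+a(y,z)\label{eq:B1}\\
&\phantom{:}=-(y,Yz)-\sum_{n=1}^{N_t}(y_n^-,[z]_n)_\Omega+a(y,z).\label{eq:B2}
\end{align}
Hence $|y|_\cB^2:=\cB(y,y)=\frac12\sum_{n=0}^{N_t}\|[y]_n\|_\Omega^2+\|\X y\|^2$. The form does not change when the time grid is refined, and $\cB(y,z)=(L_\ell y,z)$ on $W_\ell$. The one-dimensional trace inequality, applied to $U(0,t)y(t)$, gives
\begin{equation}\label{eq:trace}
\sum_n\|y_n^\pm\|_\Omega^2\le2\tau^{-1}\|y\|^2+2\tau\|Yy\|^2 .
\end{equation}

The first lemma is a duality argument of Aubin--Nitsche type.

\begin{lemma}\label{lem:err}
If level $\ell$ resolves the equation, then $\|G-G_\ell\|\le C\tau_\ell$, where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Write $\tau=\tau_\ell$ and $\mathcal N(y)^2:=\tau^{-1}\|y\|^2+\tau\|Yy\|^2+\|\X y\|^2$. For $z\in W_\ell$ we have $Yz=0$, so \eqref{eq:B1}--\eqref{eq:trace} give
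\[
|\cB(y,z)|+|\cB(z,y)|\lesssim\mathcal N(y)\,|z|_\cB,\qquad |\cB(y,y')|\lesssim\mathcal N(y)\,\mathcal N(y').
\]
Let $u=Gf$, and let $u^*$ solve the backward problem with source $g$. Take $w,w^*$ from Definition~\ref{def:res}. Then $\rho=u-w$ and $\rho^*=u^*-w^*$ satisfy $\mathcal N(\rho)\lesssim\sqrt\tau\|f\|$ and $\mathcal N(\rho^*)\lesssim\sqrt\tau\|g\|$. Put $\zeta=G_\ell f-w$. By \eqref{eq:B1}, $\cB(\rho-\zeta,z)=0$ for $z\in W_\ell$. Taking $z=\zeta$ yields $|\zeta|_\cB\lesssim\mathcal N(\rho)$. By \eqref{eq:B2},
\[
(u-G_\ell f,g)=\cB(\rho-\zeta,u^*)=\cB(\rho-\zeta,\rho^*)\lesssim\tau\|f\|\|g\|.
\]
We conclude by density.
\end{proof}

If the time step is very small for the given mesh, the level does not resolve the equation. As in \cite{GN}, we then coarsen in time only. We also let the mesh move, so that no projection error is made in between remeshings. Fix a level $k$, and let $\mathcal Y$ be the space of all $y\in L^2$ with $y(t)\in U(t,t_n)V^k$ on each step $I_n$ of level $k$. The \emph{moving mesh spaces} are
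\begin{equation}\label{eq:moving}
W_\ell:=\{y\in\mathcal Y:\ Yy=0\text{ on each step of level }\ell\},\qquad \ell\le k .
\end{equation}
They are nested, and they have the form of Section~\ref{sec:model} with spaces $V_n$ that depend on $n$.

\begin{lemma}\label{lem:moving}
Suppose that level $k$ resolves the equation, and that $\sqrt{\tau_k}\|\X y\|\le C_0\|y\|$ for $y\in\mathcal Y$. Then the spaces \eqref{eq:moving} satisfy $\|G_\ell-G_{\ell+1}\|\le C\tau_\ell$ for $\ell<k$, where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Let $\ell\le k$, $u=Gf$ and $u^\ell=G_\ell f$. Call a time point of level $\ell$ \emph{inner} if it does not belong to level $k$. Take $w\in W_k$ from Definition~\ref{def:res} and put $\rho=u-w$. Define $w'\in W_\ell$ by $w'_n=\Pi_nu(t_n)$ and put $\rho'=u-w'$. Since $(w'-w)_n^-=\Pi_n\rho_n^-$, inequality \eqref{eq:trace} on level $\ell$ gives $\|w'-w\|\lesssim\tau_k\|f\|$. The inverse inequality on $\mathcal Y$ then gives $\|\X\rho'\|\lesssim\sqrt{\tau_k}\|f\|$.

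Let $z\in W_\ell$. At an inner point, $[z]_n$ lies in $V_n$ and is thus orthogonal to $(\rho')_n^-$. At the other points we use $\|(\rho')_n^-\|_\Omega\le\|\rho_n^-\|_\Omega$ and \eqref{eq:trace} on level $k$. By \eqref{eq:B2}, $|\cB(\rho',z)|\lesssim\sqrt{\tau_k}\|f\|\,|z|_\cB$. Taking $z=u^\ell-w'$ as in Lemma~\ref{lem:err}, we obtain $\|\X(u-u^\ell)\|\lesssim\sqrt{\tau_k}\|f\|$. Since $a(u,y)=(f-Yu,y)$, the inverse inequality yields the first of the bounds
\begin{equation}\label{eq:dmr}
|a(G_\ell f,y)|\lesssim\|f\|\|y\|,\qquad |a(y,G_\ell^*g)|\lesssim\|g\|\|y\|\qquad(y\in\mathcal Y,\ \ell\le k).
\end{equation}
The second follows in the same way from the backward problem.

Now let $\ell<k$. Test the scheme with the $z\in W_\ell$ that has $z_n^+=[u^\ell]_n$ at inner points and $z_n^+=0$ at the others. The sum $\Sigma$ of $\|[u^\ell]_n\|_\Omega^2$ over the inner points satisfies
\[
\Sigma=(f,z)-a(u^\ell,z)\lesssim\|f\|\|z\|=\|f\|\sqrt{\tau_\ell\Sigma}.
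\]
Let $w''\in W_{\ell+1}$ have the same left limits as $u^\ell$ at the points of level $\ell+1$. Then $\|u^\ell-w''\|^2\lesssim\tau_\ell\Sigma\lesssim\tau_\ell^2\|f\|^2$. For $z=G_{\ell+1}^*g$, nestedness, \eqref{eq:B2} and \eqref{eq:dmr} give
\[
(u^{\ell+1}-w'',g)=\cB(u^\ell-w'',z)=a(u^\ell-w'',z)\lesssim\tau_\ell\|f\|\|g\|.
\]
The triangle inequality completes the proof.
\end{proof}

\section{Analysis of the smoother and of the V-cycle}\label{sec:smoother}

The smoothing property uses nothing but \eqref{eq:split}. The argument is that of Reusken's lemma \cite{Reu}.

\begin{lemma}\label{lem:smooth}
On every level, with $\eta:=C_\omega\nu^{-1/2}$ and $C_\omega$ depending only on $\omega$,
\[
\|S_\ell\|\le1,\qquad\|\tilde S_\ell\|\le1,\qquad\|L_\ell S_\ell\|=\|\tilde S_\ell L_\ell\|\le\frac{\eta}{\tau_\ell},\qquad\|(I-S_\ell)G_\ell\|\le\nu\tau_\ell .
\]
\end{lemma}

\begin{proof}
Drop the index and let $\Theta=D^{-1}B$. Then $S=\sum_{i=0}^{\nu-1}p_i\Theta^{i+1}$, where the $p_i$ are the binomial probabilities with parameters $\nu-1$ and $\omega$. Since $L\Theta=BD^{-1}L$, the operator $\tilde S$ is the same polynomial in $BD^{-1}$. Both $\Theta$ and $BD^{-1}$ are contractions, which gives the first two bounds. Next, $\tau L\Theta=B(I-\Theta)$, so $\tau LS=B\sum_{i=0}^{\nu}(p_i-p_{i-1})\Theta^i$ with $p_{-1}=p_\nu=0$. The sequence $p_i$ is unimodal, so the norm is at most $2\max_ip_i$, which is $O(\nu^{-1/2})$ by Stirling's formula. The last bound follows from $(I-\Theta^{i+1})L^{-1}=\tau\sum_{j\le i}\Theta^jD^{-1}$.
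\end{proof}

\begin{remark}
Without the undamped step, the same computation adds the term $(1-\omega)^\nu\|D_\ell\|$ to $\eta$. This step can therefore be omitted if $\|D_\ell\|$ is bounded uniformly, as it is for the heat equation with fixed $\sigma$.
\end{remark}

To treat the V-cycle we expand it into a sum over the levels, an idea taken from Brenner's additive theory for elliptic problems \cite{Bre}. We then show that the terms are almost orthogonal.

\begin{theorem}\label{thm:V}
Suppose that $\|G_\ell-G_{\ell+1}\|\le\Lambda\tau_\ell$ for $0\le\ell<J$, and let $0<\theta<1$. There are $C$ and $\nu_0$, depending only on $\Lambda$, $\omega$ and $\theta$, such that for all $\nu\ge\nu_0$, $n\ge1$ and $e\in W_0$,
\begin{equation}\label{eq:main}
\|Me\|_\theta\le\frac{C}{\sqrt\nu}\,\|e\|_\theta,\qquad
\|M^ne\|_E\le C\sqrt T\,\Big(\frac{C}{\sqrt\nu}\Big)^{n}\|L_0e\| .
\end{equation}
\end{theorem}

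\begin{proof}
\emph{Expansion.} Let $K_\ell=G_\ell-G_{\ell+1}$, and for $j\le k$ let $P_{j,k}=S_j\cdots S_k$ and $R_{k,j}=\tilde S_k\cdots\tilde S_j$. Since $S_\ell G_\ell=G_\ell\tilde S_\ell$, the recursion \eqref{eq:rec} gives $M_\ell G_\ell=S_\ell(K_\ell+M_{\ell+1}G_{\ell+1})\tilde S_\ell$. Hence
\begin{equation}\label{eq:sum}
M=\sum_{k=0}^{J-1}P_{0,k}K_kR_{k,0}L_0 .
\end{equation}
We also have
\begin{equation}\label{eq:comm}
S_\ell G_{\ell+1}=G_\ell\tilde S_\ell-S_\ell K_\ell,\qquad G_{\ell+1}\tilde S_\ell=S_\ell G_\ell-K_\ell\tilde S_\ell .
\end{equation}
By Lemma~\ref{lem:smooth}, $L_\ell S_\ell G_{\ell+1}$ and $G_{\ell+1}\tilde S_\ell L_\ell$ therefore have norm at most $q:=1+\Lambda\eta$. Inserting $G_\ell L_\ell=L_\ell G_\ell=Q_\ell$ between consecutive factors of $P_{j,k}$ and $R_{k,j}$, we obtain
\begin{equation}\label{eq:growth}
\|L_jP_{j,k}\|\le\eta q^{k-j}/\tau_k,\qquad\|R_{k,j}L_j\|\le\eta q^{k-j}/\tau_k .
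\end{equation}
Applying \eqref{eq:comm} repeatedly to $S_0\cdots S_{j-1}G_j$ and $G_j\tilde S_{j-1}\cdots\tilde S_0$ gives, for $0\le j\le k$,
\begin{equation}\label{eq:factor}
P_{0,k}=(G_0\tilde S_0\cdots\tilde S_{j-1}+H_j)\,L_jP_{j,k},\qquad
R_{k,0}=R_{k,j}L_j\,(S_{j-1}\cdots S_0G_0+H_j'),
\end{equation}
where $H_0=H_0'=0$, and $H_j$, $H_j'$ have norm at most $\Lambda\sum_{\ell<j}\tau_\ell\le\Lambda\tau_j$.

\emph{Almost orthogonality.} For $i\in\mathbb Z$ put $\tau_i=4^i\tau_0$, and let $E_i$ be the spectral projection of $|L_0|$ for the interval $(1/\tau_{i+1},1/\tau_i]$. Then $\|E_iG_0\|\le4\tau_i$ and $\|L_0E_i\|\le1/\tau_i$. Moreover $\|e\|_\theta^2$ and $\sum_i\tau_i^{-2\theta}\|E_ie\|^2$ agree up to a factor $16$. Use \eqref{eq:growth} and \eqref{eq:factor} with the $j\in\{0,\dots,k\}$ closest to $i$. Together with $\|P_{0,k}\|,\|R_{k,0}\|\le1$, this gives
\[
\|E_iP_{0,k}\|+\tau_i\|R_{k,0}L_0E_i\|\lesssim\phi(i-k),\qquad\phi(n):=\min\{1,\ \eta\,4^nq^{\max(-n,0)}\}.
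\]
Set $\phi_\theta(n):=4^{-\theta n}\phi(n)$. From \eqref{eq:sum} and $\|K_k\|\le\Lambda\tau_k$ we get
\[
\tau_i^{-\theta}\,\|E_iME_{i'}\|\,\tau_{i'}^{\theta}\lesssim\sum_k\phi_\theta(i-k)\,\phi_{1-\theta}(i'-k).
\]
Choose $\nu_0$ so that $\eta\le1$ and $q\le2^{\min(\theta,1-\theta)}$ for $\nu\ge\nu_0$. Then
\[
\sum_n\phi_\theta(n)\le\eta\sum_{n\le0}2^{(1-\theta)n}+\sum_{n>0}4^{-\theta n}\min\{1,\eta4^n\}\lesssim\eta^\theta,
\]
and likewise with $1-\theta$ in place of $\theta$. Young's convolution inequality, applied twice, gives $\|Me\|_\theta\lesssim\eta^\theta\eta^{1-\theta}\|e\|_\theta$. This is the first estimate.

\emph{Energy norm.} Testing $L_0e$ with the restriction of $e$ to $(0,t_n)$ gives $\|e_n\|_\Omega^2\le2\|e\|\|L_0e\|$, and testing with $e$ gives $\|\X e\|^2\le\|e\|\|L_0e\|$. In particular $\|G_0\|\le2T$, so that $E_i=0$ for $\tau_i>2T$. Thus
\[
\|e\|_E\lesssim\sum_{\tau_i\le2T}\tau_i^{-1/2}\|E_ie\|\lesssim T^{1/4}\|e\|_{3/4},\qquad\|e\|_{3/4}\le(2T)^{1/4}\|L_0e\| .
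\]
The second estimate now follows from the first one with $\theta=\frac34$.
\end{proof}

\section{Coarsening strategies}\label{sec:strat}

By Lemma~\ref{lem:err} and Theorem~\ref{thm:V}, the V-cycle converges uniformly if all levels resolve the equation with the same constant. It remains to find the meshes for which they do.

In each case, we first replace the solution $u$ by a regularization $\tilde u$. On each step $I$ we then average along characteristics and approximate in space:
\begin{equation}\label{eq:constr}
\bar w(t):=\frac1\tau\int_IU(t,s)\tilde u(s)\,ds,\qquad w(t):=U(t,t_I)\,\Pi\bar w(t_I).
\end{equation}
Here $t_I$ is an end point of $I$ and $\Pi$ maps into $V$. Note that
\begin{equation}\label{eq:eI}
(\bar w-w)(t)=U(t,t_I)e_I,\qquad e_I:=\bar w(t_I)-\Pi\bar w(t_I).
\end{equation}
Reversing time, and also $v$ in (P2), turns the backward problem into a forward problem of the same type. Since we allow $t_I$ to be either end point, it suffices to treat the forward problem.

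For continuous tensor-product elements of degree $p\ge1$ on a uniform grid with widths $h_j$, we let $\Pi$ be the $L^2$ projection. It is a product of one-dimensional projections that are stable in $L^2$ and in the $H^1$ seminorm. This gives the standard anisotropic estimates
\begin{equation}\label{eq:tensor}
\|\varphi-\Pi\varphi\|_\Omega\lesssim\sum_jh_j^{p+1}\|\partial_j^{p+1}\varphi\|_\Omega,\qquad
\|\partial_i(\varphi-\Pi\varphi)\|_\Omega\lesssim\sum_jh_j^{p}\|\partial_i\partial_j^{p}\varphi\|_\Omega
\end{equation}
for $\varphi\in H^{p+1}\cap H^1_0$.

\subsection{H\"ormander operators}

Consider (P1). Give $X_0$ the weight $2$ and $X_1,\dots,X_m$ the weight $1$. A \emph{word} is a product of these fields, possibly empty, and its weight is the sum of the weights of its factors. A differential operator has \emph{weight at most $k$} if it is a linear combination, with smooth periodic coefficients, of words of weight at most $k$. Weights add under products and are preserved by taking adjoints. By the spanning condition and a partition of unity, each $\partial_{x_i}$ has weight at most some integer $r_i\ge1$. We put $r=\max_ir_i$.

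In this subsection, functions defined for all times are measured in $L^2(\R\times\T^d)$. We let $\|y\|_{(k)}$ be the sum of $\|Zy\|$ over all words $Z$ of weight at most $k$.

We need three classical facts about $\cL'=X_0'-\sum_jX_j^2$, when $X_0',X_1,\dots,X_m$ satisfy the spanning condition. Let $O'\Subset O$ be bounded open sets.
\begin{itemize}
\item The operator $\cL'$ plus any smooth function is hypoelliptic \cite{Hor}.
\item For some $s>0$ and all smooth $y$, $\|y\|_{H^s(O')}\lesssim\|\cL'y\|_{L^2(O)}+\|y\|_{L^2(O)}$ \cite{Hor,RS}.
\item For even $k\ge0$ and smooth $y$, the estimate of Rothschild and Stein holds (\cite[Theorem~18]{RS}, see also \cite{BB}). With sums over words of the indicated weights, it reads
\[
\sum_{\mathrm{wt}\,Z\le k+2}\|Zy\|_{L^2(O')}\lesssim\sum_{\mathrm{wt}\,Z\le k}\|Z\cL'y\|_{L^2(O)}+\|y\|_{L^2(O)} .
\]
\end{itemize}
Our $\cL$ is $\cL'$ plus a smooth function, with $X_0'=X_0-\sum_j(\dv X_j)X_j$, and this field defines the same weights as $X_0$. We sum the last estimate over the periods in time and use induction on $k$, which also absorbs the zeroth-order term. This gives
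\begin{equation}\label{eq:RS}
\|y\|_{(2k)}\le C_k\sum_{i=0}^k\|\cL^iy\|
\end{equation}
for every smooth $y$ for which the right-hand side is finite.

Call a function \emph{causal} if it is smooth and vanishes for all sufficiently negative $t$. For causal $g$ and $\lambda\ge0$, the equation $(\lambda+\cL)y=g$ has a unique causal solution. Indeed, vanishing viscosity gives a weak solution, which is smooth by hypoellipticity. Uniqueness follows from
\begin{equation}\label{eq:energy}
\tfrac12\tfrac{d}{dt}\|y\|_\Omega^2+\|\X y\|_\Omega^2=(\cL y,y)_\Omega .
\end{equation}

\begin{lemma}\label{lem:reg}
Let $f\in C_c^\infty(\R\times\T^d)$, with zero spatial mean at all times in the conservative case, and let $u$ be the causal solution of $\cL u=f$. Then $\|u\|_{(2)}\lesssim\|f\|$. For every integer $N\ge2$ and $0<\tau\le1$, there is a smooth $\tilde u$ with
\[
\|u-\tilde u\|+\sqrt\tau\|\X(u-\tilde u)\|\lesssim\tau\|f\|,\qquad\|\tilde u\|_{(k)}\lesssim\tau^{1-k/2}\|f\|\quad(2\le k\le N).
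\]
The constants depend only on the coefficients and on $N$.
\end{lemma}

\begin{proof}
We first show $\|u\|\lesssim\|f\|$. If $c>0$, this follows from \eqref{eq:energy}. In the conservative case $u$ has zero mean, and we claim that smooth functions $y$ with zero mean satisfy
\[
\|y\|_{L^2((1,2)\times\T^d)}\lesssim\|\X y\|_{L^2((0,3)\times\T^d)}+\|\cL y\|_{L^2((0,3)\times\T^d)} .
\]
Otherwise there is a sequence for which the left side equals $1$ and the right side tends to $0$. By \eqref{eq:energy} it is bounded in $L^2((0,3)\times\T^d)$, and by the $H^s$ estimate a subsequence converges in $L^2((1,2)\times\T^d)$. The limit is annihilated by $X_1,\dots,X_m$ and $\cL$, hence by $X_0$ and by all commutators. It is therefore constant, and so it is zero, a contradiction. Summing the claim over integer translates gives $\|u\|^2\lesssim\|\X u\|^2+\|f\|^2$. Since $\|\X u\|^2\le(f,u)<\infty$, we get $\|u\|\lesssim\|f\|$. In both cases \eqref{eq:RS} now gives $\|u\|_{(2)}\lesssim\|f\|$.

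We regularize with the resolvent of $\cL$ itself. By \eqref{eq:energy}, $\mathcal R_\delta=(I+\delta\cL)^{-1}$ is an $L^2$ contraction on causal functions. It commutes with $\cL$, and $\delta\cL\mathcal R_\delta=I-\mathcal R_\delta$. Hence $u_\delta:=\mathcal R_\delta^Nu$ satisfies
\[
\|u-u_\delta\|\le N\delta\|f\|,\qquad\|\cL^iu_\delta\|\le(2/\delta)^{i-1}\|f\|\quad(1\le i\le N).
\]
Take $\tilde u=u_\tau$. The first estimate follows from $\|\X y\|^2\le\|y\|\|\cL y\|$ with $y=u-\tilde u$, and the second one for $k=2$ from \eqref{eq:RS}.

Let $3\le k\le N$, $\delta\le1$ and $g_\delta=u_\delta-u_{4\delta}$. Then $\|g_\delta\|\lesssim\delta\|f\|$, and $\|g_\delta\|_{(2k)}\lesssim\delta^{1-k}\|f\|$ by \eqref{eq:RS}. For a word $Z$ of weight at most $k$, integration by parts gives
\[
\|Zg_\delta\|^2=(Z^*Zg_\delta,g_\delta)\lesssim\delta^{2-k}\|f\|^2 .
\]
Write $\tilde u=g_\tau+g_{4\tau}+\dots+u_{\delta'}$ with $\delta'\in(1,4]$. By \eqref{eq:RS}, $\|u_{\delta'}\|_{(k)}\lesssim\|f\|$. The bounds for the other terms form a geometric series with sum $O(\tau^{1-k/2})\|f\|$.
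\end{proof}

The next lemma shows that these anisotropic bounds survive transport over one time step, although the flow may cross many mesh cells in that time.

\begin{lemma}\label{lem:transport}
Let $Z$ be a differential operator without time derivatives, of order $\mu$ and weight at most $k$. For $\tau\le1$ and smooth $y$, put
\[
Z^\sharp y(s):=\sup_{|t-s|\le\tau}\|Z(t)U(t,s)y(s)\|_\Omega .
\]
If $n\ge1$ and $k+2n\ge r\mu$, then $\|Z^\sharp y\|_{L^2(\R)}\lesssim\sum_{i=0}^n\tau^i\|y\|_{(k+2i)}$, with a constant independent of $\tau$ and $y$.
\end{lemma}

\begin{proof}
The iterated commutator $\ad_Y^iZ$ has no time derivatives, order at most $\mu$ and weight at most $k+2i$. The $i$-th derivative of $t\mapsto U(s,t)Z(t)U(t,s)\varphi$ is $U(s,t)(\ad_Y^iZ)(t)U(t,s)\varphi$. Also, $U(t,s)$ is uniformly bounded on $H^\mu$ for $|t-s|\le1$. Taylor's formula at $t=s$ therefore gives
\[
Z^\sharp y(s)\lesssim\sum_{i<n}\tau^i\|(\ad_Y^iZ)y(s)\|_\Omega+\tau^n\|y(s)\|_{H^\mu}.
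\]
Spatial derivatives of order at most $\mu$ have weight at most $r\mu\le k+2n$, and the result follows.
\end{proof}

\begin{theorem}\label{thm:hor}
Consider (P1), with continuous tensor-product elements of degree $p\ge1$ on uniform grids. Let $\gamma_i\ge r_i+(r-1)/p$, and suppose that on all levels with $\tau_\ell\le1$ the mesh widths satisfy
\begin{equation}\label{eq:meshH}
h_{i,\ell}\le\kappa\,\tau_\ell^{\gamma_i/2},\qquad i=1,\dots,d .
\end{equation}
Then \eqref{eq:main} holds for $\nu\ge\nu_0$. The constants $C$ and $\nu_0$ depend only on the coefficients, the $r_i$, $p$, $\kappa$, $\omega$ and $\theta$. In particular they are independent of the grids, the number of levels and $T$.
\end{theorem}

Condition \eqref{eq:meshH} is preserved when one coarsens by $4$ in time and by $2^{\gamma_i}$ in the direction $x_i$. For uniformly parabolic operators $r=1$, and $\gamma_i=1$ gives the factors of \cite{CGP}.

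\begin{proof}
We show that each level resolves the equation. Let $\tau=\tau_\ell$ and $f\in C_c^\infty((0,T)\times\T^d)$. In the conservative case, the spatial mean $\bar u(t)$ satisfies $Y\bar u=\bar f$ and $\X\bar u=0$. Its piecewise constant interpolant in time lies in $W_\ell$ and has error at most $\tau\|f\|$. So we may assume that Lemma~\ref{lem:reg} applies, and then $\|u\|+\|\X u\|+\|Yu\|\lesssim\|f\|$. For $\tau>1$ we can thus take $w=0$.

Let $\tau\le1$. We use \eqref{eq:constr} with $\tilde u$ from Lemma~\ref{lem:reg}, where $N=N(r,p)$ is large enough for the following applications of Lemma~\ref{lem:transport}. On a step $I$,
\[
\tilde u(t)-\bar w(t)=\frac1\tau\int_I\int_s^tU(t,s')\,Y\tilde u(s')\,ds'\,ds .
\]
Take $Z=1$ and $k=0$, or $Z=X_j$ with $j\ge1$ and $k=1$. On $(0,T)\times\T^d$ we obtain
\[
\|Z(\tilde u-\bar w)\|\le\tau\|Z^\sharp Y\tilde u\|_{L^2(\R)}\lesssim\tau\sum_{i\le n}\tau^i\|\tilde u\|_{(k+2i+2)}\lesssim\tau^{1-k/2}\|f\| .
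\]
For a multi-index $\alpha$ with $|\alpha|=p+1$, the operator $\partial^\alpha$ has weight at most $k_\alpha=\sum_ir_i\alpha_i\ge2$. Hence
\[
\Big(\tau\sum_I\|\partial^\alpha\bar w(t_I)\|_\Omega^2\Big)^{1/2}\le\|(\partial^\alpha)^\sharp\tilde u\|_{L^2(\R)}\lesssim\tau^{1-k_\alpha/2}\|f\| .
\]
By \eqref{eq:meshH},
\[
h_j^{p+1}\tau^{1-(p+1)r_j/2}\lesssim\tau,\qquad h_j^p\,\tau^{1-(r_i+pr_j)/2}\lesssim\tau^{(1+r-r_i)/2}\le\sqrt\tau .
\]
Inserting this in \eqref{eq:tensor} gives $\tau\sum_I(\|e_I\|_\Omega^2+\tau\|\nabla e_I\|_\Omega^2)\lesssim\tau^2\|f\|^2$. Since $U(t,t_I)$ is uniformly bounded on $H^1$, \eqref{eq:eI} yields $\|\bar w-w\|+\sqrt\tau\|\X(\bar w-w)\|\lesssim\tau\|f\|$. Adding the bounds for $u-\tilde u$, $\tilde u-\bar w$ and $\bar w-w$ verifies Definition~\ref{def:res}. Lemma~\ref{lem:err} and Theorem~\ref{thm:V} finish the proof.
\end{proof}

\subsection{Kinetic and advection-dominated problems}

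For (P2) and (P3) we want the natural mesh exponents, and constants that do not depend on $\eps$. From now on, constants may depend on $T$, $\Omega$ and $F$ or $b$, but not on $\eps\le1$ or $\tau\le T$. The dilations of the equations are expressed by the scaled gradients
\[
\nabla_\tau:=\big(\sqrt{\eps\tau^3}\,\nabla_x,\ \sqrt{\eps\tau}\,\nabla_v\big)\ \text{ for (P2)},\qquad\nabla_\tau:=\sqrt{\eps\tau}\,\nabla\ \text{ for (P3)}.
\]
For $\varphi\in H^2\cap H^1_0$ we have, the second bound by integration by parts,
\begin{equation}\label{eq:interp}
\sqrt\tau\|\X\varphi\|_\Omega\le\|\nabla_\tau\varphi\|_\Omega,\qquad\|\nabla_\tau\varphi\|_\Omega^2\lesssim\|\varphi\|_\Omega\|\nabla_\tau^2\varphi\|_\Omega .
\end{equation}
Pass to the time $t/\tau$ and to the coordinates in which $\nabla_\tau$ is the gradient. For (P3), the first and second derivatives of the drift become $\tau\nabla b$ and $\tau\sqrt{\eps\tau}\,\nabla^2b$. For (P2), the term $v\cdot\nabla_x$ is unchanged, and the derivatives of the force become $\tau^2\nabla F$ and $\tau^2\sqrt{\eps\tau^3}\,\nabla^2F$. Over a unit of scaled time, the flow thus has first derivatives $O(1)$ and second derivatives $O(\sqrt\tau)$. It preserves volume, so the chain rule and \eqref{eq:interp} give, for $|t-s|\le\tau$,
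\begin{equation}\label{eq:flow}
\|\nabla_\tau U(t,s)\varphi\|_\Omega\lesssim\|\nabla_\tau\varphi\|_\Omega,\qquad\|\nabla_\tau^2U(t,s)\varphi\|_\Omega\lesssim\|\nabla_\tau^2\varphi\|_\Omega+\tau\|\varphi\|_\Omega .
\end{equation}

For (P2), the next lemma rests on Bouchut's hypoelliptic estimate \cite{Bou}. We include a commutator proof, to cover the force term uniformly in $\eps$.

\begin{lemma}\label{lem:reg2}
For (P2) and (P3), and $f$ in a dense subspace of $L^2$, we have $\|u\|+\|Yu\|\lesssim\|f\|$. For each $\tau\le T$ there is $\tilde u\in L^2(0,T;H^2\cap H^1_0)$ with
\[
\|u-\tilde u\|+\sqrt\tau\|\X(u-\tilde u)\|+\|\nabla_\tau^2\tilde u\|\lesssim\tau\|f\| .
\]
\end{lemma}

\begin{proof}
Let $\|f\|=1$. The energy identity \eqref{eq:energy} gives $\|u\|\le T$ and $\|\X u\|^2\le T$.

\emph{(P3).} The solution lies in $H^1(0,T;L^2)\cap L^2(0,T;H^2\cap H^1_0)$. As $b$ is tangential, $b\cdot\nabla u(t)\in H^1_0$. Integrating by parts and using $\dv b=0$, we find $|(b\cdot\nabla u,\Delta u)|\le\|\nabla b\|_\infty\|\nabla u\|^2$. Testing the equation with $-\eps\Delta u$ therefore gives
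\[
\eps^2\|\Delta u\|^2\le\eps\|\Delta u\|+\|\nabla b\|_\infty\|\X u\|^2 .
\]
So $\eps\|\Delta u\|+\|Yu\|\lesssim1$. By convexity $\|\nabla^2u\|\le\|\Delta u\|$, and we take $\tilde u=u$.

\emph{(P2).} On $\T^d\times\R^d$ we take $f\in C_c^\infty$, so that $u$ is smooth and rapidly decreasing in $v$. On the bounded domain we take $f$ with finitely many Fourier modes in $x$, so that $u\in H^1(0,T;L^2)\cap L^2(0,T;H^2\cap H^1_0)$. In that case the identities below hold for finite sine series in $v$, and extend by density.

Dividing $x$ and $v$ by $\sqrt\eps$ reduces the problem to $\eps=1$ on a larger domain, and does not change the Lipschitz constant of $F$. The estimates that follow do not depend on the size of the domain. We continue $u$ to $(0,T+1)$ with zero source and cut it off after time $T$. We may thus assume that $u$ vanishes at both ends of the time interval, and that $\|\cL u\|+\|u\|+\|\nabla_vu\|\lesssim1$.

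Let $\Jx=(1-\Delta_x)^{1/2}$. The multipliers $\Jx^{2/3}$ and $\Jx^{-2/3}\partial_{x_i}$ have order less than one, so their kernels $k$ on $\R^d$ satisfy $\int|x||k(x)|\,dx<\infty$. By Schur's test, their commutators with $F$ are bounded on $L^2$ by a multiple of $\|\nabla_xF\|_\infty$. Put
\[
\alpha=\|\Delta_vu\|,\qquad\beta=\|\Jx^{1/3}\nabla_vu\|,\qquad\gamma=1+\|\Jx^{2/3}u\| .
\]
The operator $Y$ is skew-symmetric and $[\nabla_v,Y]=\nabla_x$. With the symmetric operator $\mathcal M=\Jx^{-2/3}\nabla_x\cdot\nabla_v$, we therefore have
\begin{align*}
2(Yu,\Jx^{2/3}u)&=([\Jx^{2/3},F]\cdot\nabla_vu,u),\\
(Yu,-\Delta_vu)&=(\nabla_xu,\nabla_vu),\\
2(Yu,\mathcal Mu)&=-\|\Jx^{-1/3}\nabla_xu\|^2-\sum_{i,j}([\Jx^{-2/3}\partial_{x_i},F_j]\partial_{v_j}u,\partial_{v_i}u).
\end{align*}
Insert $Yu=\cL u+\Delta_vu$ and use $\|\mathcal Mu\|\le\beta$. The three identities give, in turn,
\[
\beta^2\lesssim\gamma,\qquad\alpha^2\lesssim\alpha+\beta\gamma,\qquad\gamma^2\lesssim1+(1+\alpha)\beta .
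\]
Hence $\alpha\lesssim\gamma^{3/4}$ and $\gamma^2\lesssim\gamma^{5/4}$, so $\alpha+\beta+\gamma+\|Yu\|\lesssim1$. Let $\tilde u$ consist of the Fourier modes of $u$ in $x$ with $|\xi|\le\tau^{-3/2}$. Then $\|u-\tilde u\|\le\tau\gamma$ and $\|\nabla_v(u-\tilde u)\|\le\sqrt\tau\beta$. Moreover
\[
\tau^3\|\nabla_x^2\tilde u\|\le\tau\gamma,\qquad\tau^2\|\nabla_x\nabla_v\tilde u\|\le\tau\beta,\qquad\tau\|\nabla_v^2\tilde u\|\le\tau\alpha .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:res2}
For (P2) and (P3), suppose that a level has a map $\Pi$ into $V$ with
\begin{equation}\label{eq:fe}
\|\varphi-\Pi\varphi\|_\Omega+\|\nabla_\tau(\varphi-\Pi\varphi)\|_\Omega\le C_1\|\nabla_\tau^2\varphi\|_\Omega\qquad(\varphi\in H^2\cap H^1_0).
\end{equation}
Then it resolves the equation, with $C_0$ depending only on $C_1$, $T$, $\Omega$ and $F$ or $b$.
\end{lemma}

\begin{proof}
Use \eqref{eq:constr} with $\tilde u$ from Lemma~\ref{lem:reg2}. Since $u(t)-U(t,s)u(s)=\int_s^tU(t,s')Yu(s')\,ds'$,
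\[
\|\tilde u-\bar w\|\le2\|u-\tilde u\|+\tau\|Yu\|\lesssim\tau\|f\| .
\]
By \eqref{eq:flow},
\[
\tau\sum_I\sup_{t\in\bar I}\|\nabla_\tau^2\bar w(t)\|_\Omega^2\lesssim\|\nabla_\tau^2\tilde u\|^2+\tau^2\|\tilde u\|^2\lesssim\tau^2\|f\|^2 .
\]
These two bounds and \eqref{eq:interp} give $\sqrt\tau\|\X(\tilde u-\bar w)\|\lesssim\tau\|f\|$. The second bound, with \eqref{eq:eI}, \eqref{eq:flow} and \eqref{eq:fe}, gives $\|\bar w-w\|+\|\nabla_\tau(\bar w-w)\|\lesssim\tau\|f\|$. We add the three errors as before.
\end{proof}

\begin{theorem}\label{thm:kin}
Consider (P2), with continuous multilinear elements on uniform grids such that
\[
h_{x,\ell}\le\kappa\sqrt{\eps\tau_\ell^3},\qquad h_{v,\ell}\le\kappa\sqrt{\eps\tau_\ell}
\]
on all levels. These conditions are preserved by coarsening by $(4,8,2)$ in $(t,x,v)$. Then \eqref{eq:main} holds for $\nu\ge\nu_0$, with $C$ and $\nu_0$ depending only on $d$, $T$, $F$, $\kappa$, $\omega$ and $\theta$. In particular they are independent of $\eps\in(0,1]$, the grids and the number of levels.
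\end{theorem}

\begin{proof}
Estimate \eqref{eq:tensor} with $p=1$ gives \eqref{eq:fe}. Apply Lemmas~\ref{lem:res2} and~\ref{lem:err} and Theorem~\ref{thm:V}.
\end{proof}

\begin{theorem}\label{thm:ad}
Consider (P3) with linear elements. Let the finest time step $\tau_0=4^{-J}T$ and the width $h$ of the finest, quasi-uniform mesh be arbitrary. Fix $\sigma_0>0$, and let $k$ be the first level with $\eps\tau_k/h^2\ge\sigma_0$, or $k=J$ if there is none. Use the given mesh on level $k$, the moving mesh spaces \eqref{eq:moving} for $\ell<k$, and shape-regular meshes of width at most $\kappa2^{\ell-k}h$ for $\ell>k$.

Then \eqref{eq:main} holds for $\nu\ge\nu_0$, with $C$ and $\nu_0$ depending only on $\Omega$, $T$, $b$, $\sigma_0$, $\kappa$, $\omega$, $\theta$ and the mesh regularity. In particular they are independent of $h$, $\tau_0$ and $\eps\in(0,1]$.
\end{theorem}

\begin{proof}
If $\eps\tau_k/h^2\ge\sigma_0$, the meshes of the levels $\ell\ge k$ have width $O(\sqrt{\eps\tau_\ell})$. The Scott--Zhang interpolant \cite{SZ} then satisfies \eqref{eq:fe}, and these levels resolve the equation by Lemma~\ref{lem:res2}. Otherwise $\tau_k=T$, and level $k$ resolves the equation with $w=0$, by Lemma~\ref{lem:reg2} and the energy identity. Lemma~\ref{lem:err} thus gives $\|G_\ell-G_{\ell+1}\|\lesssim\tau_\ell$ for $\ell\ge k$.

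If $k>0$, then $\eps\tau_k\le4\sigma_0h^2$. The usual inverse inequality and \eqref{eq:flow} give $\sqrt{\tau_k}\|\X y\|\lesssim\|y\|$ on $\mathcal Y$, so Lemma~\ref{lem:moving} covers the levels $\ell<k$. We conclude by Theorem~\ref{thm:V}.
\end{proof}

\begin{remark}
If $\eps\tau_0/h^2\ge\sigma_0$, all meshes in Theorem~\ref{thm:ad} are fixed. Otherwise the finest discretization is itself a moving mesh scheme, remeshed every $4^k$ steps. We claim nothing for a fixed mesh with $\eps\tau_0\ll h^2$. This is consistent with \cite{DFKM}, where the error of remeshing at every step is not dominated by any physical diffusion.
\end{remark}

\subsection{Optimality of the coarsening factors}

We finally ask whether smaller coarse spaces would do. Let $\mathfrak m(\tau)$ be the volume of a unit cell of the scaled coordinates, and $d_*$ the homogeneous dimension:
\[
\mathfrak m(\tau)=(\eps\tau^2)^d,\ \ d_*=4d\ \text{ for (P2)},\qquad\mathfrak m(\tau)=(\eps\tau)^{d/2},\ \ d_*=d\ \text{ for (P3)}.
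\]
On bounded domains, Theorems~\ref{thm:kin} and~\ref{thm:ad} give uniform convergence with $\dim V^\ell\lesssim1/\mathfrak m(\tau_\ell)$.

\begin{theorem}\label{thm:lower}
Consider (P3), or (P2) on the bounded domain. Suppose that level $0$ resolves the equation. Let all $V^\ell\subset H^1_0$ be finite-dimensional and otherwise arbitrary, and let the time step grow by a factor $2$ or $4$ per level. Then for $1\le k\le J$ and $\nu\ge1$,
\[
\sup_{e\ne0}\frac{\|Me\|_{1/2}}{\|e\|_{1/2}}\ge1-C\nu\Big[\big(\mathfrak m(\tau_k)\dim V^k\big)^{2/(d_*+2)}+\frac{\tau_k}{T}\Big],
\]
where $C$ depends only on $C_0$, $T$, $\Omega$ and $b$.
\end{theorem}

\begin{proof}
By \eqref{eq:rec}, the approximate inverses $\mathcal C_\ell=(I-M_\ell)G_\ell$ satisfy $\mathcal C_\ell=(I-S_\ell^2)G_\ell+S_\ell\mathcal C_{\ell+1}\tilde S_\ell$. By Lemma~\ref{lem:smooth}, $\mathcal C_0=\mathcal C'+\mathcal C''$, where $\|\mathcal C'\|\le2\nu\sum_{\ell<k}\tau_\ell\le2\nu\tau_k$ and $\mathcal C''$ has rank at most $\dim W_k$. Suppose that $|L_0|$ has more than $\dim W_k$ eigenvalues in $(0,\mu]$. The span of their eigenvectors then contains some $e\ne0$ with $\mathcal C''L_0e=0$, and
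\begin{equation}\label{eq:low}
\|Me\|_{1/2}\|e\|_{1/2}\ge(e-\mathcal C'L_0e,|L_0|e)\ge\|e\|_{1/2}^2-2\nu\tau_k\|L_0e\|^2\ge(1-2\nu\tau_k\mu)\|e\|_{1/2}^2 .
\end{equation}

To count eigenvalues, let $\delta\le T$. The domain contains at least a fixed multiple of $1/\mathfrak m(\delta)$ bump functions $\psi$ with disjoint supports and $\|\nabla_\delta^2\psi\|_\Omega\lesssim\|\psi\|_\Omega$. Fix $0\ne\chi\in C_c^\infty(0,1)$ and form the functions
\[
y(t)=\chi(t/\delta-j)\,U(t,j\delta)\psi,\qquad0\le j<\lfloor T/\delta\rfloor .
\]
Their supports are disjoint, and there are at least $c_1T/(\delta\,\mathfrak m(\delta))$ of them. By \eqref{eq:flow}, $\|\cL y\|\le C_2\delta^{-1}\|y\|$ on their span. For $f=\cL y$, Lemma~\ref{lem:err} gives
\[
\|G_0f\|\ge(\delta/C_2-C\tau_0)\|f\|\ge\frac{\delta}{2C_2}\|f\|\qquad\text{if }\delta\ge C_3\tau_0 .
\]
By the min-max principle, $|L_0|$ then has at least $c_1T/(\delta\,\mathfrak m(\delta))$ eigenvalues in $(0,2C_2/\delta]$.

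Put $\varsigma=\mathfrak m(\tau_k)\dim V^k$ and $\delta=\lambda\tau_k$, with $\lambda=\min\{(c_1/(2\varsigma))^{2/(d_*+2)},\,T/\tau_k\}$. If $\lambda<C_3$, the claimed lower bound is negative for large $C$. Otherwise $\delta\ge C_3\tau_0$. Since $\mathfrak m(\delta)=\lambda^{d_*/2}\mathfrak m(\tau_k)$, the number of eigenvalues found exceeds $\dim W_k=(T/\tau_k)\dim V^k$. Now \eqref{eq:low} gives the lower bound $1-4C_2\nu/\lambda$.
\end{proof}

\begin{remark}
For fixed $\nu$, a uniform contraction in $\|\cdot\|_{1/2}$ thus forces $\dim V^k\gtrsim1/\mathfrak m(\tau_k)$ on all but a bounded number of the coarsest levels, whatever the shape of the coarse spaces. As an example, take the heat equation with $\tau_0\simeq h^2$, and coarsen by $2$ in both space and time. On the level whose mesh width is of order one we have $\tau_k\simeq h$, so the contraction number is at least $1-C\nu h^{d/(d+2)}$. For our transfer operators, this proves the deterioration that motivated the strategy of \cite{CGP}.
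\end{remark}

\section{Conclusion}

Uniform parabolicity is not needed for Space-Time Multigrid to converge at a rate independent of the number of levels. When the grids follow the characteristics and are coarsened in accordance with the scaling of the equation, diffusion may be arbitrarily weak, or reach some variables only through commutators. Under the assumptions of Theorems~\ref{thm:hor}--\ref{thm:ad}, a fixed error reduction takes $O(N_t)$ block solves in $O(\log N_t)$ parallel rounds.

Several questions remain open. We have not computed $\nu_0$, and we report no numerical experiments. The effect of quadrature and of approximate characteristics has not been analyzed, and neither have higher-order time discretizations. Finally, Theorem~\ref{thm:kin} shows that the term $(r-1)/p$ in the exponents of Theorem~\ref{thm:hor} is unnecessary for the kinetic equation. It would be interesting to know for which other operators it can be removed.

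\end{document}
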